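# Wandering averages: when does Hedge select an equilibrium of a zero-sum game?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two Hedge learners play a zero-sum game with vanishing regret, their average strategies approach the set of Nash equilibria. We ask whether the averages converge to a point, and show that the answer changes at learning rates of order $t^{-1/2}$. For rates $\eta t^{-\gamma}$ with $0\le\gamma<1/2$, and for the textbook rate of order $\sqrt{\ln n/t}$, we construct games of rank at most eight in which the averages never converge, although play starts from the uniform distribution and the duality gap is $O(t^{-1/2})$. The averages can alternate between equilibria of almost disjoint mass. More generally, their limit set can approximate any continuum. In contrast, if $1/2<\gamma<1$, or if $\gamma=1/2$ and $\eta<1$, then even the iterates converge in every game with payoffs in $[-1,1]$, and the limit is the equilibrium of maximum entropy.

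## 1. Introduction

A standard way to solve a zero-sum game is to let two no-regret learners play it and to report their average strategies. Freund and Schapire (1999) established this method for Hedge. The guarantee concerns the duality gap, so it shows only that the averages approach the *set* of equilibria. Recent accounts state it in the same form (Soleymani and Piliouras, 2026). When there are several equilibria, it leaves open whether the method selects one, or whether its answer depends forever on the stopping time.

For Euclidean projected gradient steps, ergodic theorems give convergence of weighted averages to a point (Bruck, 1977), but their proofs rely on Hilbert geometry. For Hedge, the negative results in zero-sum games concern the iterates. These are recurrent in continuous time (Mertikopoulos et al., 2018) and move away from interior equilibria at a constant rate (Bailey and Piliouras, 2018). Both behaviors are compatible with convergent averages. Optimism can restore convergence of the iterates, but it changes the algorithm (Daskalakis and Panageas, 2019).

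The closest negative result for the averages of multiplicative weights is due to Daskalakis et al. (2010). It uses a general-sum game, as do the universality and noncomputability results of Andrade et al. (2021, 2023) and Hirota (2026). For fictitious play in zero-sum games, failure of convergence to a point has been reported by Moon (2026). We know of no earlier answer for Hedge in zero-sum games.

Our results are the following.

- The averages of Hedge need not converge. This holds at every constant rate, at every rate $\eta t^{-\gamma}$ with $\gamma<1/2$, and at the textbook rate (Cesa-Bianchi and Lugosi, 2006, Section 2.3).
- The failure is as large as possible. The average probability of a fixed set of actions can oscillate between almost $0$ and almost $1$.
- The order $t^{-1/2}$ is the threshold. Below it, unmodified Hedge converges in the last iterate to the equilibrium of maximum entropy.

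Several ingredients have precedents. The Hamiltonian structure of symmetric zero-sum games goes back to Akin and Losert (1984). Bailey and Piliouras (2019) obtained $\sqrt t$ growth in $2\times2$ games by counting the energy gained at each change of action. Wang (2025) coupled cyclic games on two time scales to slow down fictitious play, and used a dummy action for initialization. We also use the method of averaging (Sanders et al., 2007). Our convergence theorem is an entropic relative of anchored gradient descent–ascent (Ryu et al., 2019).

Section 2 states the problem, Section 3 builds the games, and Section 4 gives the theorems. Section 5 is a summary. The two main proofs are in the appendices.

## 2. Problem setup

Let $\mathcal S_n$ be the probability simplex in $\mathbb R^n$, and let $A\in[-1,1]^{n\times n'}$. The row player maximizes $x^TAy$ and the column player minimizes it.

**Definition 1.** *Hedge* with rates $\eta_t>0$ plays
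$$x_t\propto\exp\Big(\eta_t\sum_{s<t}Ay_s\Big),\qquad y_t\propto\exp\Big(-\eta_t\sum_{s<t}A^Tx_s\Big),\qquad t\ge1 .$$
Its averages are $\bar x_t=\frac1t\sum_{s\le t}x_s$ and $\bar y_t=\frac1t\sum_{s\le t}y_s$. Their duality gap is $\max_i(A\bar y_t)_i-\min_i(A^T\bar x_t)_i$.

We also consider the *multiplicative form*, $x_{t+1}\propto x_t\exp(\eta_tAy_t)$ and likewise for $y$, started from uniform distributions. The two forms coincide at a constant rate. In both, the log-weights are updated by adding $\eta_t$ times the payoff vector and then multiplying by $\kappa_t$. Here $\kappa_t=\eta_{t+1}/\eta_t$ for Hedge, and $\kappa_t=1$ for the multiplicative form.

**Definition 2.** A schedule is *slow* if $\eta_t$ is nonincreasing and $\sqrt t\,\eta_t$ is nondecreasing.

A coloring of the row actions by $d$ colors defines a map $\mathcal C:\mathcal S_n\to\mathcal S_d$ that records the probability of each color.

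**Definition 3.** The averages *$\delta$-trace* a set $\Gamma\subset\mathcal S_d$ if the set of accumulation points of $\mathcal C\bar x_t$ is within Hausdorff distance $\delta$ of $\Gamma$ in the $\ell_1$ norm.

Since $\bar x_{t+1}-\bar x_t\to0$, this set of accumulation points is always a *continuum*, that is, a nonempty compact connected set.

## 3. Architecture

Fix a continuum $\Gamma\subset\mathcal S_d$ and $\delta\in(0,1)$. Since $\Gamma$ is connected, some closed polygonal path in $\mathcal S_d$ is within Hausdorff distance $\delta/2$ of it. Parameterize this path by the unit circle, and extend it to a uniformly continuous map $\chi:\mathbb R^2\to\mathcal S_d$.

The game contains three fast oscillators, whose energies grow because time is discrete. A softmax over groups of actions reads these energies and sets the speeds of the oscillators. We design this feedback so that the energy ratios circle slowly forever. Throughout, $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$.

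### 3.1. Oscillator modules

Let $\varphi(q)=\ln(e^q+e^{-q})$ and $E(q,p)=\varphi(q)+\varphi(p)$. For $z=(z_0,z_1,z_2)\in\mathbb R^6$ with $z_j=(q_j,p_j)$, define
$$\hat z_0=z_0,\quad \hat z_1=z_1,\quad \hat z_2=(q_2+E(z_1),p_2),\qquad E_j=E(\hat z_j),\qquad \xi=\varphi'(q_2+E_1).$$
Thus the energy of oscillator 1 shifts the center of oscillator 2.

An *exponential sum* is a finite sum $\sum_ie^{\langle w_i,z\rangle}$, with repetitions allowed. Exponential sums are closed under addition and multiplication. They include $e^{E_0}$, $e^{E_1}$ and
$$e^{E_1+E_2}=(e^{2E_1+q_2}+e^{-q_2})(e^{p_2}+e^{-p_2}).$$

### 3.2. Selection module

Choose $b_*>a_*>0$ with $a_*^2+b_*^2=2$ and $b_*-a_*$ small. Define the column vectors $r_*=(b_*^2,a_*^2)$ and $\omega_*=(b_*,a_*)$, and let $M=\operatorname{diag}(\sqrt{2b_*},\sqrt{2a_*})$. Then
$$W:=M^{-1}\big(I+\tfrac12r_*\mathbf 1^T\big)M=W_s+\nu J,\qquad \nu=\tfrac14\sqrt{a_*b_*}\,(b_*-a_*)>0,\tag{1}$$
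where $W_s$ is symmetric. As $b_*-a_*\to0$, we have $\nu\to0$ and $W_s\to I+\frac12\mathbf 1\mathbf 1^T$. We may therefore assume $\frac34I\preceq W_s\preceq3I$. The function
$$G(\zeta)=\tfrac12\zeta^TW_s\zeta-\tfrac1{100}(|\zeta|^2-1)^2$$
then satisfies $\frac14I\preceq\nabla^2G\preceq4I$ on the disc $|\zeta|\le2$.

For a small $\lambda>0$ and $r=(r_1,r_2)$, set
$$\zeta(r)=\lambda^{-1}M^{-1}(r-r_*),\qquad \omega(\zeta)=(b(\zeta),a(\zeta))=\omega_*+\lambda M^{-1}\nabla G(\zeta).$$
We take $\lambda$ so small that, on the disc, $a,b,r_1,r_2\in(\frac12,2)$ and both $b-a$ and $r_1-r_2$ are bounded below by positive constants.

Next fix a small $\varepsilon>0$ and a finite $\varepsilon/10$-net $\{\zeta^k\}$ of the disc. Let $\ell_k$ be the tangent plane of $r\mapsto\langle\omega_*,r\rangle+\lambda^2G(\zeta(r))$ at the point where $\zeta(r)=\zeta^k$. Its slope is $\omega(\zeta^k)$. On the disc it lies below the function by an amount between $\frac18\lambda^2|\zeta-\zeta^k|^2$ and $2\lambda^2|\zeta-\zeta^k|^2$.

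After a small perturbation, $\ell_k(r)=b_kr_1+a_kr_2+c_k$ has rational coefficients, $|(b_k,a_k)-\omega(\zeta^k)|\le\varepsilon$, and
$$|\zeta(r)|\le2,\quad|\zeta(r)-\zeta^k|>\varepsilon\quad\Longrightarrow\quad \ell_k(r)\le\max_{k'}\ell_{k'}(r)-\lambda^2\varepsilon^2/20.\tag{2}$$

Choose a positive integer $C_0\ge\max_k|c_k|/\varepsilon$ and a common denominator $D$ of all the coefficients. Define
$$F_k=D\big[(C_0+c_k)E_0+b_k(E_1+E_2)+a_k(E_1-E_2)\big].$$
Since $b_k>a_k>0$, this is a nonnegative integer combination of $E_0$, $E_1$ and $E_1+E_2$. Hence $e^{F_k}$ is an exponential sum.

For each term $e^{\langle w,z\rangle}$ of $e^{F_k}$, create $m$ actions with feature vector $w$. Together these actions form *group $k$*. Take $m$ so large that the $m$ copies can be colored in proportions within $\varepsilon$ of $\chi(\zeta^k)$. The $n_0$ actions of all the groups form the *core*. Put
$$H(z)=\ln\sum_{i\in\text{core}}e^{\langle w_i,z\rangle}=\ln\Big(m\sum_ke^{F_k}\Big),\qquad \Omega=\operatorname{diag}\Big(\frac J{DC_0},\frac J{2D},\frac{\varepsilon J}D\Big).$$

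### 3.3. Loading module

To start the oscillators from uniform play, add $n-n_0$ identical *loading actions* $o$, colored arbitrarily. Let $\bar w=\max_i|w_i|$, $K=4(\bar w+1)^2$ and $L=\ln(n-n_0)$.

**Definition 4.** For $\mu>0$ and $v=(v_0,v_1,v_2)\in\mathbb R^6$ with $|v|\le1$, the *oscillator game* has payoffs
$$A_{ii'}=\mu\langle w_i,\Omega w_{i'}\rangle,\qquad A_{io}=-A_{oi}=\mu(K+\langle w_i,v\rangle),\qquad A_{oo'}=0,$$
where $i,i'$ are core actions.

This matrix is antisymmetric and has rank at most eight. Its entries lie in $[-1,1]$ for all $\mu\le\mu_0$, where $\mu_0$ depends only on the core.

## 4. Theory of the averages

### 4.1. Algebraic properties

Write $h_t=\mu\eta_t$, and define $T_1=0$ and $T_{t+1}=\kappa_t(T_t+h_t)$.

**Theorem 1 (Reduced dynamics).** *In an oscillator game, both forms of the algorithm satisfy $x_t=y_t$. Let $\rho_t$ be the total probability of the loading actions. Starting from $z(1)=0$ and $s(1)=0$, define*
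$$\begin{aligned}z(t+1)&=\kappa_t\big(z+h_t[(1-\rho_t)\Omega\nabla H(z)+\rho_tv]\big),\\ s(t+1)&=\kappa_t\big(s+h_t(1-\rho_t)\langle\nabla H(z),v\rangle\big),\end{aligned}\tag{3}$$
*with the right sides evaluated at time $t$. Conditionally on the core, group $k$ has probability $\pi_k\propto e^{F_k(z(t))}$, and*
$$\Lambda_t:=\ln\frac{1-\rho_t}{\rho_t}=KT_t-L+H(z(t))+s(t).\tag{4}$$
*Moreover,*
$$z_j(t+1)=\kappa_t\big(z_j+h_t\alpha_jJ\nabla E(\hat z_j)+h_t\rho_tv_j\big),\tag{5}$$
*where*
$$(\alpha_0,\alpha_1,\alpha_2)=(1-\rho_t)\sum_k\pi_k\Big(1+\frac{c_k}{C_0},\ \frac{b_k(1+\xi)+a_k(1-\xi)}2,\ \varepsilon(b_k-a_k)\Big).$$

*Proof.* Antisymmetry gives $x_t=y_t$. We claim that the log-weight of a core action $i$ exceeds that of a loading action by $\langle w_i,z\rangle+KT_t+s$. This holds at $t=1$. If it holds at time $t$, then the mean feature vector on the core is $\nabla H(z)$. Therefore
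$$(Ax_t)_i-(Ax_t)_o=\mu\big[\langle w_i,(1-\rho_t)\Omega\nabla H+\rho_tv\rangle+K+(1-\rho_t)\langle\nabla H,v\rangle\big],$$
which proves the claim at time $t+1$. The formulas for $\pi_k$ and $\Lambda_t$ follow. Equation (5) is the chain rule, with $\nabla_{z_1}E_2=\xi\nabla E(z_1)$. ∎

### 4.2. Approximation properties

**Theorem 2 (Approximation theorem for limit sets).** *For every continuum $\Gamma\subset\mathcal S_d$ and every $\delta>0$, there is a constant $\Theta$ with the following property. Consider any one of these algorithms:*

1. *Hedge with a slow schedule satisfying $\sup_t\sqrt t\,\eta_t>\Theta$;*
2. *Hedge with $\eta_t=\sqrt{B\ln n/t}$, for any fixed $B>0$;*
3. *the multiplicative form with any slow schedule.*

*For all sufficiently large $n$, there are an antisymmetric $A\in[-1,1]^{n\times n}$ of rank at most eight and a coloring for which the averages $\delta$-trace $\Gamma$. The duality gap is $O(t^{-1/2})$ in cases 1 and 2, and $O(\sqrt{\ln t/t})$ in case 3.*

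The proof is in Appendix A. Taking $\Gamma=\mathcal S_2$ gives the following.

**Corollary 1.** *In each case there are a game and a set $U$ of actions such that every accumulation point of $(\bar x_t,\bar y_t)$ is an equilibrium, while*
$$\liminf_t\bar x_t(U)\le\delta,\qquad\limsup_t\bar x_t(U)\ge1-\delta .$$

### 4.3. Convergence properties

**Theorem 3 (Selection theorem).** *Let $A\in[-1,1]^{n\times n'}$ and $\eta_t=\eta t^{-\gamma}$. Suppose that $1/2<\gamma<1$, or that $\gamma=1/2$ and $\eta<1$. Then the iterates $(x_t,y_t)$ of Hedge converge to the equilibrium that maximizes the sum of the two entropies.*

The proof is in Appendix B. Theorems 2 and 3 together locate the threshold.

**Corollary 2.** *Let $\eta_t=\eta t^{-\gamma}$ with $\eta>0$ and $0\le\gamma<1$. Consider the statement that the averages of Hedge converge in every zero-sum game with payoffs in $[-1,1]$. It is true for $\gamma>1/2$ and false for $\gamma<1/2$. At $\gamma=1/2$, it is true for $\eta<1$ and false for all $\eta$ above an absolute constant.*

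## 5. Summary

A vanishing duality gap does not force the averages of Hedge to settle on an equilibrium. At constant, slowly decaying and textbook rates, they can travel through the equilibrium set forever. At faster decay, the iterates themselves select the equilibrium of maximum entropy.

We have not determined the critical constant at $\gamma=1/2$, and we have not treated the multiplicative form with square-summable rates. Our games are large, and the smallest size of a counterexample remains unknown.

## Appendix A. Proof of the approximation theorem

All schedules in this appendix are slow, and $\Delta$ denotes the forward difference in $t$. Define the energy scale $N_t=h_t\sqrt{2t}$ for Hedge, and $N_t=(2\sum_{s\le t}h_s^2)^{1/2}$ for the multiplicative form. Let $\theta_t=h_t^2/N_t^2$ be the step of *slow time*.

For $s\le t$ we have $h_t\le h_s\le h_t\sqrt{t/s}$. It follows that, for both forms, $\theta_t$ is nonincreasing and
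$$\begin{gathered}\frac1{2t(1+\ln t)}\le\theta_t\le\frac1{2t},\qquad 0\le1-\kappa_t\le\theta_t,\\ N_{t+1}=\kappa_tN_t\big(1+\theta_t+O(\theta_t/t)\big),\qquad 1\le N_{t+1}/N_t\le1+\theta_t,\\ h_t/2\le\Delta T_t\le h_t,\qquad (t-1)h_t\le T_t\le2th_t .\end{gathered}\tag{6}$$
In particular, $\sum\theta_t=\infty$, $\Delta T_t\ge T_t/(4t)$, and $N_t/T_t\to0$ uniformly over schedules.

Write $e_j=E_j/N_t$, $r=(e_1+e_2,\,e_1-e_2)$ and $\zeta_t=\zeta(r(t))$. Let $e_1^\circ,e_2^\circ>0$ be the values that correspond to $\zeta=(1,0)$, and put
$$z^\circ=\big((1,0),(e_1^\circ,0),(-e_1^\circ,e_2^\circ)\big).$$
Let $t_*$ be the first time with $T_{t_*}\ge L/K$. We choose $v=N_{t_*}z^\circ/T_{t_*}$.

The parameters are fixed in the order $(a_*,b_*)$, $\lambda$, $\varepsilon$, and these determine the core. The notation $o(1)$ refers to the limit
$$h_{t_*}\to0,\qquad N_{t_*}\to\infty\tag{7}$$
with the core fixed. It is uniform in the schedule and over all times under consideration. By (6), this limit forces $t_*\to\infty$, $L\to\infty$ and $|v|\to0$. Constants in $O(\cdot)$ may depend on $a_*,b_*,\lambda$, but not on $\varepsilon$. Constants in $O_c(\cdot)$ may depend on the whole core.

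**Lemma 1.** *There is a time $t_0=(1+o(1))t_*$ such that $e_0(t_0)=1+o(1)$ and $\zeta_{t_0}=(1,0)+o(1)$. Moreover, $\rho_t\le\frac12$ for $t\ge t_0$, $\rho_t\to0$, and $\sum_{t\ge t_0}h_t\rho_t\le2$.*

*Proof.* By (3), $|z(t)|\le(\bar w+1)T_t$ and $|s(t)|\le\bar wT_t$. Since $(1-\kappa_t)T_t\le h_t$, we get
$$|\Delta(H(z)+s)|\le2\bar w(\bar w+2)h_t\le(K/2-1)h_t .$$
By (4) and (6), this gives $h_t\le\Delta\Lambda_t\le2Kh_t$. Hence $\Lambda_t\to\infty$.

Let $t_0$ be the first time with $\Lambda_{t_0}\ge0$. The same bound gives $0\le H(0)-L+2KT_{t_0}$, so $T_{t_0}\ge L/(3K)$ for large $L$. Since $\Delta T_t\ge T_t/(4t)$, we have $t_*=O(t_0)$. Thus $h_{t_0-1}=o(1)$, and we may assume it is at most one.

We have $h_t(1-\rho_t)\le h_te^{\Lambda_t}\le\Delta e^{\Lambda_t}$ for all $t$, and $h_t\rho_t\le-2\Delta e^{-\Lambda_t}$ for $t\ge t_0$. Telescoping, with the term $t=t_0-1$ bounded separately, gives
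$$\sum_{t<t_0}h_t(1-\rho_t)\le2,\qquad\sum_{t\ge t_0}h_t\rho_t\le2 .$$
Hence $z(t_0)=T_{t_0}v+O_c(1)$ and $s(t_0)=O_c(1)$.

Since $0\le\Lambda_{t_0}\le2K$, equation (4) gives $KT_{t_0}=L+O_c(1+|v|T_{t_0})$. Thus $T_{t_0}/T_{t_*}\to1$. By (6), also $t_0/t_*\to1$ and $N_{t_0}/N_{t_*}\to1$. Therefore $z(t_0)/N_{t_0}\to z^\circ$. The values of $e_0$ and $\zeta$ follow from $E(q,p)=|q|+|p|+O(1)$. ∎

The next lemma concerns a single plane. Define
$$P(q,p)=\varphi''(q)+\varphi''(p),\qquad \Psi(q,p)=\varphi'(q)\varphi'(p)\,\frac{\varphi(p)-\varphi(q)}{E(q,p)} .$$
Note that $|\Psi|\le1$. The function $P$ measures the energy gained in one step, and $\Psi$ will show that $P$ averages to $2/E$.

**Lemma 2.** *Let $u\in\mathbb R^2$, and evaluate $E$, $\nabla E$ and $P$ at $u$.*

*(a) For $\sigma\in[0,1]$ and $\kappa\in[\frac12,1]$,*
$$E\big(\kappa(u+\sigma J\nabla E)\big)=\kappa E+\tfrac12\kappa\sigma^2(P-32e^{-2E})(1+O(\sigma))+O(1-\kappa).$$

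*(b) If $u'=u+h\alpha J\nabla E+o(h)$, where $\alpha=O(1)$, $h\to0$ and $E\to\infty$, then*
$$\Psi(u')-\Psi(u)=h\alpha(P-2/E)+o(h)(P+1/E).$$

*Proof.* We use $\varphi''=1-\varphi'^2=4e^{-2\varphi}$ and $|\varphi'''|\le2\varphi''$. They give $\varphi''(q+x)=\varphi''(q)e^{O(|x|)}$ and
$$Q:=\varphi''(q)\varphi'(p)^2+\varphi''(p)\varphi'(q)^2=P-32e^{-2E}.$$
The linear term in the Taylor expansion of $E(u+\sigma J\nabla E)$ vanishes, and the remainder is $\frac12\sigma^2Q(1+O(\sigma))$. Also, $\partial_\kappa[\varphi(\kappa q)-\kappa\varphi(q)]=q\varphi'(\kappa q)-\varphi(q)$ is uniformly bounded. This proves (a).

For (b), direct differentiation gives
$$\langle\nabla\Psi,J\nabla E\rangle=Q-\frac2E\Big[\varphi'(q)^2\varphi'(p)^2+\varphi(q)\varphi''(q)\varphi'(p)^2+\varphi(p)\varphi''(p)\varphi'(q)^2\Big].$$
The first term in the bracket is $1+O(P)$. Each of the other two is at most $\sqrt E\,P+o(1)$, as one sees by separating the cases $\varphi\le\sqrt E$ and $\varphi>\sqrt E$. The derivative therefore equals $P-2/E+o(P+1/E)$.

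The first and second derivatives of $\Psi$ are $O(P+1/E)$. This bound changes by a bounded factor over unit distances, so Taylor's formula proves (b). ∎

A *window* is an integer interval $[t_1,t_2)$ with $t_1\ge t_0$ whose slow length $\sum_{t_1\le t<t_2}\theta_t$ is at most two.

We use the following consequence of Gronwall's inequality. Let $U$ be a smooth field on a compact convex region. Suppose that
$$\Big|u(t)-u(t_1)-\sum_{t_1\le s<t}\theta_sU(u(s))\Big|\le\varrho$$
for each $t$ in a window, up to and including the first exit from the region. Then $u$ stays within a constant times $\varrho+\theta_{t_1}$ of the solution of $u'=U(u)$ started at $u(t_1)$, provided that solution keeps a fixed distance from the boundary. In particular, no exit occurs when $\varrho+\theta_{t_1}$ is small.

**Lemma 3.** *For small $\varepsilon$, and sufficiently far along the limit (7), we have $e_0(t)=1+O(\varepsilon)$ for all $t\ge t_0$. On every window where $|\zeta_t|\le\frac32$,*
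$$\sum_k\pi_k|\zeta^k-\zeta_t|=O(\varepsilon),\tag{8}$$
$$r(t_2)-r(t_1)=\sum_{t_1\le t<t_2}\theta_tV(r(t))+O(\varepsilon),\qquad V(r)=\frac{2\,(b^2,a^2)}{r_1+r_2}-r,\tag{9}$$
*where $(b,a)=\omega(\zeta(r))$.*

*Proof.* We omit time indices. For $j=0$, consider a window on which $e_0\in[\frac12,2]$. For $j=1,2$, consider a window on which $|\zeta|\le\frac32$. The relevant energies are then comparable to $N$. The quantities $\alpha_0$, $\alpha_1$ and $\alpha_2/\varepsilon$ lie between positive constants independent of $\varepsilon$. We write $X\simeq Y$ if $\sum\theta(X-Y)=O(\varepsilon)$ on every such window.

*Step 1: energy increments.* For $j=0,1$, Lemma 2(a), together with (5) and $h^2=N^2\theta$, gives
$$E_j(t+1)-\kappa E_j=\kappa N\theta\big[\tfrac12\alpha_j^2NP_j+o(1)(1+NP_j)\big]+O(h\rho|v|),\tag{10}$$
where $P_j=P(\hat z_j)$. This quantity is $o(h)$. For the remaining plane,
$$\hat z_2(t+1)=\kappa\big(\hat z_2+h\alpha_2J\nabla E(\hat z_2)+h\rho v_2\big)+\big(E_1(t+1)-\kappa E_1,\,0\big).$$
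So (10) holds for $j=2$ with the additional term $(\xi+O(h))(E_1(t+1)-\kappa E_1)$. Since $(1-\kappa)|\hat z_j|=O(N\theta)=o(h)$, all three planes satisfy
$$\Delta\hat z_j=h\alpha_jJ\nabla E(\hat z_j)+o(h).\tag{11}$$

*Step 2: averaging $P_j$.* Apply Lemma 2(b) to (11), and multiply by $f\sqrt\theta$ for a bounded sequence $f$:
$$f\sqrt\theta\,\Delta\Psi(\hat z_j)=\theta f\alpha_j(NP_j-2/e_j)+o(\theta)(1+NP_j).\tag{12}$$
The sequence $\theta$ is monotone and $|\Psi|\le1$. By summation by parts, the left side sums to $O(\sqrt{\theta_{t_1}}+\sum\sqrt\theta\,|\Delta f|)$. Taking $f=1$ and absorbing the $o(\theta)NP_j$ term, we obtain
$$\sum\theta NP_j=O(1),\qquad \alpha_jNP_j\simeq2\alpha_j/e_j .\tag{13}$$

By Lemma 1, $\sum\rho\theta(1+NP_j)=o(1)$ and $\sum h\rho/N=o(1)$, so all terms carrying a factor $\rho$ are negligible. Divide the identities of Step 1 by $N_{t+1}$, and use (6), (13) and $\alpha_2=O(\varepsilon)$. This gives $\sum|\Delta e_j|=O(1)$ and
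$$\frac{\Delta e_j}\theta\simeq\tfrac12\alpha_j^2NP_j-e_j\quad(j=0,1),\qquad \frac{\Delta e_2}\theta\simeq\tfrac12\xi\alpha_1^2NP_1-e_2 .\tag{14}$$

*Step 3: the reference oscillator.* Whatever the other planes do, $\alpha_0=1+O(\varepsilon+\rho)$. By (13) and (14), $\Delta e_0/\theta\simeq1/e_0-e_0$. The equation $e'=1/e-e$ contracts toward $1$ at rate at least one. Applying Gronwall's inequality on consecutive windows of slow length between one and two shows that $e_0=1+O(\varepsilon)$ for all $t\ge t_0$.

Now $\pi_k\propto\exp(DE_0\,\ell_k(r/e_0))$ and $\zeta(r/e_0)=\zeta_t+O(\varepsilon)$. By (2), the groups with $|\zeta^k-\zeta(r/e_0)|>\varepsilon$ have total probability $o(1)$. This proves (8). It also gives
$$\alpha_1=\bar\alpha+O(\varepsilon+\rho),\qquad \alpha_2=\varepsilon(b-a)(1+O(\varepsilon+\rho)),\qquad \bar\alpha:=\tfrac12[b(1+\xi)+a(1-\xi)].$$

*Step 4: the fast oscillator.* Take $j=1$ and $f=\frac12(1\pm\xi)\bar\alpha$ in (12). By (11), $|\Delta\xi|=O(\varepsilon hP_2)$. Hence
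$$\sum\sqrt\theta\,|\Delta f|=O\Big(\varepsilon\sum\theta NP_2+\sqrt{\theta_{t_1}}\sum|\Delta r|\Big)=O(\varepsilon).$$
It follows that
$$\tfrac12(1\pm\xi)\alpha_1^2NP_1\simeq f\alpha_1NP_1\simeq2f\alpha_1/e_1\simeq(1\pm\xi)\bar\alpha^2/e_1 .$$
We have
$$(1+\xi)\bar\alpha^2=(1+\xi)b^2+O(1-\xi^2),\qquad (1-\xi)\bar\alpha^2=(1-\xi)a^2+O(1-\xi^2).$$
Also $0\le1-\xi^2\le P_2$, and $\sum\theta P_2=o(1)$ by (13). Thus (14) becomes
$$\Delta r_1/\theta\simeq(1+\xi)b^2/e_1-r_1,\qquad \Delta r_2/\theta\simeq(1-\xi)a^2/e_1-r_2 .$$

*Step 5: the slow oscillator.* Since $e_1=(r_1+r_2)/2$, it remains to show that $\xi g(r)\simeq0$ for $g=b^2/e_1$ and $g=a^2/e_1$. The sequence $p_2/N$ is bounded. By (6) and (11), $\Delta(p_2/N)=-\sqrt\theta\,(\alpha_2\xi+o(1))$. Therefore
$$\theta\xi g=-\frac{\sqrt\theta\,g}{\varepsilon(b-a)}\,\Delta(p_2/N)+\theta\,O(\varepsilon+\rho)+o(\theta).$$
The sequence $g/(b-a)$ has total variation $O(1)$ on the window. Summation by parts bounds the sum of the first term by $O(\sqrt{\theta_{t_1}}/\varepsilon)=o(1)$. This proves (9). ∎

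**Proof of Theorem 2.** We may assume $\delta<1$.

*The slow cycle.* Expanding $V$ at $(r_*,\omega_*)$ gives
$$V=M^2(\omega-\omega_*)-\big(I+\tfrac12r_*\mathbf 1^T\big)(r-r_*)+\text{remainder},$$
where the remainder is at most an absolute constant times $\lambda^2$. By (1), in the coordinate $\zeta$ the main term is
$$U(\zeta)=\nabla G(\zeta)-W\zeta=\tfrac1{25}(1-|\zeta|^2)\zeta-\nu J\zeta .$$
By (9), $\zeta_t$ follows $U$ on windows with error $\varrho\le C\lambda+O(\varepsilon)$, where $C$ is absolute. We can make $\varrho$ arbitrarily small by choosing first $\lambda$ and then $\varepsilon$.

The flow of $U$ rotates at angular speed $\nu$. On the annulus $\frac34\le|\zeta|\le\frac54$, it contracts the distance to the unit circle at rate at least $1/20$. Start from Lemma 1 and apply Gronwall's inequality on consecutive windows of slow length between one and two. By induction, $\big||\zeta_t|-1\big|\le C'\varrho+o(1)$ for all $t\ge t_0$, with $C'$ absolute. Within each window, the angle advances by $\nu$ times the elapsed slow time, with error at most $\nu/2$.

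Since $\sum\theta_t=\infty$, the angle tends to infinity. Its increments tend to zero, because Step 1 gives $|\Delta r|=O(\sqrt{\theta_t})$. Hence $\mathbf n_t=\zeta_t/|\zeta_t|$ accumulates at every point of the circle.

*The averages.* Use (8), the choice of the coloring, the uniform continuity of $\chi$, and $\rho_t\to0$. For small $\lambda$ and $\varepsilon$, they give
$$\|\mathcal Cx_t-\chi(\mathbf n_t)\|_1\le\delta/4\quad\text{for all large }t.$$
For large $t$, the interval $[\delta t/16,t]$ has slow length at most $S=\ln(16/\delta)$. On this interval the angle differs from its final value by at most $2\nu(S+1)$. We choose $\nu$ at the outset so small that $\chi(\mathbf n_s)$ then differs from $\chi(\mathbf n_t)$ by at most $\delta/8$. The rounds before $\delta t/16$ contribute at most $\delta/8$ to the error of the average. Thus
$$\limsup_t\|\mathcal C\bar x_t-\chi(\mathbf n_t)\|_1\le\delta/2 .$$
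The image of the circle under $\chi$ is within $\delta/2$ of $\Gamma$, so the averages $\delta$-trace $\Gamma$.

*The duality gap.* Loading actions have nonpositive payoffs. A core action $i$ has cumulative payoff
$$\mu\Big\langle w_i,\sum_{s<t}u_s\Big\rangle+\mu K\sum_{s<t}\rho_s,$$
where $u_s$ is the square bracket in (3). For Hedge, $\sum_{s<t}u_s=z(t)/h_t$. For the multiplicative form, $u_s=\Delta z(s)/h_s$, and summation by parts bounds the sum by $2\max_{s\le t}|z(s)|/h_t$.

For $t\ge t_0$ we have $|z(t)|=O(N_t)$ and $\sum_{s<t}\rho_s\le t_0+2/h_t$. All cumulative payoffs are therefore bounded above by a game-dependent constant times $N_t/h_t=\theta_t^{-1/2}$. The gap equals $2\max_i(A\bar x_t)_i$, so (6) gives the stated rates.

*The choice of $\mu$ and $n$.* We have shown that there are $h^\circ,N^\circ>0$, depending only on the core, such that the conclusions hold whenever $\mu\le\mu_0$, $h_{t_*}\le h^\circ$ and $N_{t_*}\ge N^\circ$. Put $\Theta=N^\circ/\mu_0$.

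In cases 1 and 3, take $\mu=\mu_0$ if $\eta_t\to0$. Otherwise take $\mu\le\mu_0$ with $\mu\lim\eta_t<h^\circ$. Then $h_t\le h^\circ$ and $N_t\ge N^\circ$ for all large $t$. Since $t_*\to\infty$ as $n\to\infty$, the conditions hold for large $n$.

In case 2, $h_tT_t\le\mu^2B\ln n$, so
$$h_{t_*}\le K\mu^2B\,\frac{\ln n}{\ln(n-n_0)} .$$
This is below $h^\circ$ for a small fixed $\mu$ and all large $n$. Finally, $N_{t_*}=\mu\sqrt{2B\ln n}\to\infty$. ∎

## Appendix B. Proof of the selection theorem

The notation in this appendix is independent of Appendix A. Write $u=(x,y)\in Z=\mathcal S_n\times\mathcal S_{n'}$, and define
$$g(u)=(Ay,-A^Tx),\qquad R(u)=\sum_ix_i\ln x_i+\sum_iy_i\ln y_i .$$
Then $\langle g(u),u\rangle=0$. A point $u$ is an equilibrium exactly when $\langle g(u),e\rangle\le0$ for every vertex $e$ of $Z$.

Let $u^*=(x^*,y^*)$ minimize $R$ among the equilibria. Let $m(u)$ be the total mass of $u$ outside the support of $u^*$, and put
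$$D(u)=\|x-x^*\|_1^2+\|y-y^*\|_1^2 .$$
We write $\mathrm{KL}$ for the sum of the two players' divergences.

**Lemma 4.** *Every equilibrium satisfies $m=0$. There is a linear function $\ell$, nonpositive on equilibria, such that for every $\epsilon>0$ there is $C_\epsilon$ with*
$$R(u)-R(u^*)+\ell(u)\ge\tfrac12D(u)-\epsilon-C_\epsilon m(u)\qquad\text{for all }u\in Z.$$

*Proof.* The function $x\ln x$ has slope $-\infty$ at zero. If an equilibrium had $m>0$, moving $u^*$ slightly toward it would lower $R$. So all equilibria lie in the face $Z_0=\{m=0\}$, and $u^*$ lies in the relative interior of $Z_0$.

The equilibrium constraints are linear, so Lagrange multipliers $\lambda_e\ge0$ exist. The function $\ell(u)=\sum_e\lambda_e\langle g(u),e\rangle$ vanishes at $u^*$, and $R+\ell$ has zero derivative along $Z_0$ there. By Pinsker's inequality, on $Z_0$,
$$R(u)-R(u^*)+\ell(u)=\mathrm{KL}(u\|u^*)\ge\tfrac12D(u).$$
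By continuity, the required inequality holds on a neighborhood of $Z_0$. Outside that neighborhood $m$ is bounded below, so a large $C_\epsilon$ suffices. ∎

**Proof of Theorem 3.** Let $\beta_t=1/\eta_t$, $d_t=\beta_{t+1}-\beta_t$ and $S_t=\sum_{s<t}g(u_s)$. Define
$$\Phi_t(S)=\max_{u\in Z}\,[\langle S,u\rangle-\beta_tR(u)].$$
The iterate $u_t$ attains the maximum in $\Phi_t(S_t)$. For $u\in Z$, put
$$W_t(u)=\Phi_t(S_t)-\langle S_t,u\rangle+\beta_tR(u)=\beta_t\,\mathrm{KL}(u\|u_t)\ge0 .$$

Testing $\Phi_t(S_{t+1})$ with $u_{t+1}$ gives $\Phi_{t+1}(S_{t+1})\le\Phi_t(S_{t+1})-d_tR(u_{t+1})$. Expand the log-sum-exp function $\Phi_t$ to second order, and use $\langle g(u_t),u_t\rangle=0$. This yields
$$W_{t+1}(u)-W_t(u)\le\tfrac12\eta_tV_t+O(\eta_t^2)-\langle g(u_t),u\rangle-d_t\big(R(u_{t+1})-R(u)\big),\tag{15}$$
where $V_t=\operatorname{Var}_{x_t}(Ay_t)+\operatorname{Var}_{y_t}(A^Tx_t)$.

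Summing (15) gives the usual regret bound,
$$\sum_{s\le t}\langle g(u_s),u\rangle\le O\Big(\beta_{t+1}+\sum_{s\le t}\eta_s\Big)=o(t).$$
Hence every accumulation point of $\bar u_t$ is an equilibrium. By Lemma 4,
$$m(\bar u_t)\to0,\qquad\limsup_t\ell(\bar u_t)\le0.\tag{16}$$

Now take $u=u^*$ in (15), and write $W_t=W_t(u^*)$. We use four facts.

- Since $u^*$ is an equilibrium, $\langle g(u_t),u^*\rangle\ge0$.
- On the support of $x^*$, $(Ay_t)_i$ differs from the value of the game by at most $\|y_t-y^*\|_1$. Elsewhere it differs by at most $2$. The same holds for the other player, so $V_t\le D(u_t)+4m(u_t)$.
- We have $x_{t+1}\propto(x_te^{\eta_tAy_t})^{\kappa_t}$ with $\eta_t\to0$ and $\kappa_t\to1$, and similarly for $y$. Thus $u_{t+1}-u_t\to0$ and $R(u_{t+1})-R(u_t)\to0$.
- Since $\gamma\ge\frac12$, we have $\eta_t=O(d_t)$.

Fix $\epsilon>0$. These facts and Lemma 4 give, for large $t$,
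$$W_{t+1}-W_t\le\tfrac12(\eta_t-d_t)D(u_t)+d_tf_t,\qquad f_t=\ell(u_t)+C'_\epsilon m(u_t)+2\epsilon .$$
By Pinsker's inequality, $\frac12D(u_t)\le\eta_tW_t$.

The limit of $t\eta_t(\eta_t-d_t)_+$ is $0$ if $\gamma>\frac12$, and $(\eta^2-\frac12)_+$ if $\gamma=\frac12$. Under our hypotheses it is smaller than $\gamma$. Choose $\sigma$ strictly between this limit and $\gamma$. Then, for all large $t$,
$$(t+1)^{-\sigma}W_{t+1}\le t^{-\sigma}W_t+w_tf_t,\qquad w_t=(t+1)^{-\sigma}d_t .$$

The weights $w_t$ decrease, and $\sum_{s\le t}w_s\sim\gamma t^{\gamma-\sigma}/(\eta(\gamma-\sigma))$. The functions $\ell$ and $m$ are linear, so by (16) the partial sums of $f_t-3\epsilon$ are bounded above. Summation by parts therefore gives
$$t^{-\sigma}W_t\le O(1)+3\epsilon\sum_{s\le t}w_s .$$
Multiplying by $\eta t^{\sigma-\gamma}$, we obtain
$$\limsup_t\mathrm{KL}(u^*\|u_t)\le\frac{3\epsilon\gamma}{\gamma-\sigma}.$$
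Since $\epsilon$ is arbitrary, $u_t\to u^*$. ∎

## References

Akin, E., Losert, V., 1984. Evolutionary dynamics of zero-sum games. *Journal of Mathematical Biology* 20.

Andrade, G.P., Frongillo, R., Piliouras, G., 2021. Learning in matrix games can be arbitrarily complex. COLT. arXiv:2103.03405.

Andrade, G.P., Frongillo, R., Piliouras, G., 2023. No-regret learning in games is Turing complete. EC. arXiv:2202.11871.

Bailey, J.P., Piliouras, G., 2018. Multiplicative weights update in zero-sum games. EC.

Bailey, J.P., Piliouras, G., 2019. Fast and furious learning in zero-sum games: vanishing regret with non-vanishing step sizes. NeurIPS.

Bruck, R.E., 1977. On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space. *Journal of Mathematical Analysis and Applications* 61.

Cesa-Bianchi, N., Lugosi, G., 2006. *Prediction, Learning, and Games*. Cambridge University Press.

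Daskalakis, C., Frongillo, R., Papadimitriou, C., Pierrakos, G., Valiant, G., 2010. On learning algorithms for Nash equilibria. SAGT.

Daskalakis, C., Panageas, I., 2019. Last-iterate convergence: zero-sum games and constrained min-max optimization. ITCS.

Freund, Y., Schapire, R.E., 1999. Adaptive game playing using multiplicative weights. *Games and Economic Behavior* 29.

Hirota, D., 2026. When basin probabilities become noncomputable in replicator dynamics. arXiv:2612.02944.

Mertikopoulos, P., Papadimitriou, C., Piliouras, G., 2018. Cycles in adversarial regularized learning. SODA. arXiv:1709.02738.

Moon, J., 2026. Zero-sum fictitious play cannot converge to a point. Preprint (cited from memory; not used in the proofs).

Ryu, E.K., Yuan, K., Yin, W., 2019. ODE analysis of stochastic gradient methods with optimism and anchoring for minimax problems. arXiv:1905.10899.

Sanders, J.A., Verhulst, F., Murdock, J., 2007. *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed. Springer.

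Soleymani, A., Piliouras, G., 2026. Multiplicative optimism for constant regret in games. arXiv:2609.21976.

Wang, Y., 2025. Tie-breaking agnostic lower bound for fictitious play. arXiv:2507.09902.
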